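# Fade Inside, Remember by Acting: Horizon Independence without Multistability

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent agent reads its own previous action, so the input that drives its memory during a delay depends on that memory. Bakija et al. (2026) freeze this input and show that a monostable memory loses the cue. We ask whether the conclusion survives when the agent keeps sampling its actions. It does not, even under the strongest form of monostability. We construct a finite ReLU recurrence that forgets its initial state uniformly over all of $\mathbb R^d$ and all action sequences. Under a softmax policy with linear logits, at every finite temperature, it nevertheless retains a cue forever. For each $\varepsilon>0$, one readout with a positive margin is correct with probability at least $1-\varepsilon$ at every horizon. The two cues lead to mutually singular stationary laws with the same support, so no basin boundary separates them. We also show that retention is undecidable for networks that are guaranteed to fade.

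## 1 Introduction

In a delayed-cue task, an agent sees a cue, waits, and then makes a decision that depends on it. Bakija et al. (2026) call a policy *delay-horizon independent* (DHI) if it succeeds for every length of the wait at bounded cost. They prove that monostable idle dynamics exclude DHI, and that DHI under arbitrary small perturbations requires several attractors.

Their recurrence receives both the observation and the previous action, and their impossibility theorem holds both constant. An agent that is free to act while it waits has another option: it can write the cue into its actions and read it back. A greedy agent can simply repeat its last action. An exploring agent cannot rely on this. It will eventually produce every finite action sequence, including arbitrarily long imitations of its behavior under the other cue. After such an imitation, a fading memory is arbitrarily close to a state typical of the wrong cue.

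Can a finite network recover from all these accidents? Processes with unbounded memory can (Bramson and Kalikow, 1993). Their known realization by a contracting scalar recurrence places all the complexity in the policy, which is continuous but cannot be Hölder (Stenflo, 2001). We know of no earlier example in which a finite-dimensional fading recurrence and its positive policy are both Lipschitz. Appendix A reviews this literature. We prove the following.

**A fading ReLU network can retain a cue at every horizon.** One fixed network does so under softmax policies arbitrarily close to uniform.

**Retention needs no second attractor.** The network is exponentially monostable under every constant or periodic input. In closed loop, the two cues lead to the same set of states, visited with different frequencies.

**Retention is undecidable.** This holds even among ReLU recurrences that are known to fade.

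## 2 Closed-loop retention

We describe the idle phase first (Section 2.1), then say what it means to keep the cue through it (Section 2.2).

### 2.1 Idle phases with sampled actions

The cue is $\sigma\in\{+,-\}$. While the agent waits, its observation is constant and its actions, from a finite set $\mathcal A$, have no effect on the environment. A *cell* is a family of continuous maps $\Phi_a:\mathcal H\to\mathcal H$ on a closed set $\mathcal H\subseteq\mathbb R^d$. All norms are maximum norms. The memory evolves by

$$h_0=h^\sigma,\qquad a_t\sim\pi(\cdot\mid h_{t-1}),\qquad h_t=\Phi_{a_t}(h_{t-1}).$$

We write $\mathbb P_\sigma$ for the law of this process, and $\Phi_w$ for the map obtained by applying the actions of a word $w$ in order.

**Definition 2.1 (Fading cell).** A cell is *fading* if

$$\delta_n:=\sup\{\|\Phi_w(h)-\Phi_w(h')\| : h,h'\in\mathcal H,\ w\in\mathcal A^n\}\longrightarrow0.$$

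This is the uniform echo state property (Jaeger, 2001). It implies that $\Phi_w$ is monostable for every nonempty word $w$.

### 2.2 Definition of retention

**Definition 2.2 (Retention).** The agent *retains the cue* if, for every $\varepsilon>0$, there are closed sets $E_+,E_-$ at positive distance such that

$$\mathbb P_\sigma(h_T\in E_\sigma)\ge1-\varepsilon\qquad\text{for both cues and all }T\ge0.$$

Neither the decision rule nor its margin depends on the horizon. Some error is unavoidable for a fading cell under a softmax policy, since both cues produce each action word with positive probability.

## 3 Memory dynamics for closed-loop retention

We first recall why fast fading rules out retention, and then show that fading alone does not. Appendix B specifies the network, and Appendix C contains the proofs.

### 3.1 Fast fading precludes retention

The following is an easy form of the square-summability criterion of Johansson and Öberg (2003), included for comparison.

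**Proposition 3.1 (Fast fading).** *If $\sum_{n\ge1}\delta_n^2<\infty$, no softmax policy with Lipschitz logits retains the cue.*

For an affine cell on a bounded domain with nonempty interior, $\delta_n$ is comparable to the largest norm of a product of $n$ transition matrices. That norm is submultiplicative, so fading is exponential. Action feedback through such a policy therefore cannot rescue a fading linear recurrence, gated or not.

### 3.2 A fading network retains the cue

**Theorem 3.2 (Retention without multistability).** *There are a dimension $d$, a cell on $\mathbb R^d$ with actions*

$$a=(r,\xi,\omega)\in\{0,1\}\times\{\pm1\}\times\{0,1\}^3,$$

*two states $h^\pm$, and a state coordinate $b$, with the following properties.*

*(i) Each $\Phi_a$ is a finite feedforward ReLU network with weights in $\mathbb Q(\sqrt2,\sqrt3)$. All of them map into one polytope, which contains $h^\pm$.*

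*(ii) The cell is fading.*

*(iii) For every $\beta>0$, the policy $\pi_\beta(a\mid h)\propto\exp(\beta\,\xi\,b(h))$ retains the cue.*

The digits of one coordinate form a tape that holds copies of the cue at increasing heights. Occasionally, the sampled actions request a *refresh* of level $J$. The network then reads a copy stored at height at least $J$ and biases $J$ actions toward it, each by at least a constant times $J^{-1/3}$. It replaces the lower part of the tape by their majority vote. Every newly written sign is thus a function of the actions alone. As in Bramson and Kalikow's construction, the voting errors are summable over levels.

The main difficulty is (ii). The tape must fade even along action sequences that never request a deep refresh, although the network can reach only a bounded depth in bounded time. We therefore push old digits down with blanks, and let later refreshes pull them back by a limited amount. The limit forces fading on every input (Lemma C.1). On sampled inputs it rarely binds (Lemma C.2).

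### 3.3 Retention needs no second attractor

**Corollary 3.3 (One support, two laws).** *The cell of Theorem 3.2 has the following properties.*

*(a) For every nonempty word $w$, the iterates of $\Phi_w$ converge exponentially fast to a unique fixed point.*

*(b) At $\beta=0$, the memory has a unique stationary law.*

*(c) At every $\beta>0$, it has two mutually singular stationary laws with the same support.*

### 3.4 Retention is undecidable

**Corollary 3.4 (Undecidability).** *No algorithm decides whether $\pi_1$ retains the cue, given initial states and a ReLU cell promised to satisfy (i) and (ii).*

## 4 Discussion

Feed the same long action sequence to two copies of our network, and their states become arbitrarily close. Let each copy sample its own actions, and they remain distinguishable forever.

**On open-loop diagnostics.** Bakija et al. classify trained cells by iterating a constant input. Theorem 3.2 shows that convergence under such tests does not certify closed-loop forgetting, even if it is uniform over every input sequence. Further information, such as the rate in Proposition 3.1, is needed.

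**Limitations.** *Precision.* The readout has a fixed margin, but the recurrence uses exact real arithmetic. It therefore does not meet the bounded-precision clause of DHI, and the theorems of Bakija et al. remain valid. This restriction is necessary: a fading cell with finitely many states has $\delta_n=0$ eventually.

*Architectures.* The construction has very large constants, and we do not claim that training finds it. We leave open whether a smooth fading cell, such as a GRU, can retain a cue under a softmax policy.

## Appendix A. Related Work

**Chains with unbounded memory.** A fading cell and a continuous policy define a $g$-function, the law of the next action given the infinite past. Bramson and Kalikow (1993) found a positive continuous $g$-function with several stationary laws. Berger et al. (2003) did so with variations in $\ell^{2+\epsilon}$. Johansson and Öberg (2003) and Berger et al. (2023) give uniqueness criteria. We borrow two ideas from the counterexamples: majority votes on ever weaker biases, and rare random patterns that select a scale. Those constructions do not require the past to be summarized by a finite network.

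**Iterated function systems.** For weakly contractive maps chosen with constant probabilities, the stationary law is unique (see Leśniak et al., 2020). Corollary 3.3(b) is the same standard argument. Stenflo (2001) obtained nonuniqueness with two affine contractions and continuous state-dependent probabilities. In Corollary 3.3(c), the probabilities are analytic and the maps have finitely many affine pieces.

**Computation and external memory.** Storing information through actions goes back at least to Peshkin et al. (1999). Our stack encoding follows Siegelmann and Sontag (1995). Simulating machines within dynamics that converge to zero is familiar from undecidability proofs for stability (Blondel et al., 2001). Our tape modifies the monotone stack used by Nivasch (2004) by limiting each deletion.

## Appendix B. The network

Below, *PL* means continuous and piecewise affine with finitely many pieces. The integer $C\ge3$ is fixed in Lemma C.2, independently of $\beta$.

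### B.1 Tapes

A *tape* $Y$ is an infinite word over $\{\square,U,D,+,-\}$. The letters $\pm$ are *signs*, identified with $\pm1$. The *height* of a finite word is its number of $U$'s minus its number of $D$'s. We use the following notation.

- $\tau_j$ is the length of the shortest prefix of height $j$, or $\infty$ if there is none.
- $Y_{>N}$ is $Y$ without its first $N$ letters, and $\operatorname{tail}_j(Y)=Y_{>\tau_j}$.
- $\operatorname{read}_j(Y)$ is the last sign among the first $(C+1)j$ letters, or $0$ if there is none.

The *refresh* of level $J\ge1$ with sign $\zeta$ is

$$R_{J,\zeta}(Y)=U^J\,\zeta\,D^{J-e}\,Y_{>N},\qquad N=\min(\tau_J,CJ),\tag{1}$$

where $e\le J$ is the height of the first $N$ letters. Surviving letters keep their heights. In particular, $\operatorname{tail}_j$ is unchanged for $j>J$.

Give the five letters the digits $0,2,4,6,8$, with $0$ for $\square$. Set $\iota_\ell(y)=(\operatorname{digit}(\ell)+y)/9$, and $\iota_P=\iota_{P_1}\circ\dots\circ\iota_{P_k}$ for a word $P$ of length $k$. A number *begins with* $P$ if it lies in $\iota_P([0,1])$. For words of length $k$, these intervals have length $9^{-k}$ and are at least $9^{-k}$ apart. The *code* of a tape is the number that begins with all its prefixes.

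### B.2 The dimmer

This subsystem limits the bias of the policy. Let $\alpha=(\sqrt2-1,\sqrt3-1,\sqrt6-2)$. On input $\omega$, the state $(p,g)\in[0,1]^3\times[0,1]$ is updated by

$$p'=\operatorname{clip}_{[0,1]^3}(p+\alpha-\omega),\qquad o=\|p+\alpha-\omega-p'\|,\qquad g'=\min\{(g-o)_+,\|p'\|\}.\tag{2}$$

Call $o$ the *overshoot*. The *key* is the input sequence $\omega_k^*=\lfloor k\alpha\rfloor-\lfloor(k-1)\alpha\rfloor$.

**Lemma B.1.** *(a) Uniformly over initial states and input sequences, $g_n\to0$, and two copies of $p_n$ driven by the same inputs approach each other.*

*(b) Start from $(p,g)=(0,1)$. Along the key, all overshoots vanish and $g_n\ge c\,n^{-1/3}$ for a constant $c>0$. A first departure from the key at step $k$ has overshoot at least $1/(6k)$.*

*Proof.* (a) Fix $\varepsilon\in(0,1)$. In coordinate $i$, the starting points that are never clipped during $n$ steps form an interval, possibly empty. The composite map has slope one there and slope zero elsewhere. The diameter of its image is therefore the length of that interval. The interior of the interval contains none of the points $-k\alpha_i\bmod1$ with $k\le n$, so its length is below $\varepsilon$ for large $n$.

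Next suppose $g_n\ge\varepsilon$. Then the total overshoot is at most $1$, and $\|p_k\|\ge\varepsilon$ for $1\le k\le n$. The numbers $1,\alpha_1,\alpha_2,\alpha_3$ are rationally independent. By Kronecker's theorem and compactness, there is $n_1$ such that every orbit of the rotation by $\alpha$ enters $(\varepsilon/3,2\varepsilon/3)^3$ within $n_1$ steps. If $n$ is large, some stretch of $n_1$ steps has total overshoot below $\varepsilon/3$. On that stretch, $p$ stays within $\varepsilon/3$ of a rotation orbit modulo $1$. Hence it enters $(0,\varepsilon)^3$, a contradiction.

(b) Along the key, $p_k$ is the fractional part of $k\alpha$. Perron's theorem (Schmidt, 1980, Chapter II) states that if $1,\alpha_1,\dots,\alpha_m$ is a basis of a real number field, then $\max_i\operatorname{dist}(k\alpha_i,\mathbb Z)\ge c\,k^{-1/m}$ for some $c>0$ and all $k\ge1$. It applies here with $m=3$.

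A first departure from the key in coordinate $i$ overshoots by at least $\operatorname{dist}(k\alpha_i,\mathbb Z)$. For $v\in\{2,3,6\}$ and the integer $q$ nearest to $k\sqrt v$,

$$|k\sqrt v-q|=\frac{|vk^2-q^2|}{k\sqrt v+q}\ge\frac1{6k}.\qquad\blacksquare$$

### B.3 Rounds

An action with $r=1$ is a *reset*. A *round of length $n\ge0$* consists of $n$ other actions, its *steps*, followed by a reset. Let $J$ be its first step with $\xi=+1$.

The round has *level* $J$ if this step exists, $n\ge5J$, and the first $4J$ values of $\omega$ match the key. Otherwise it has level $0$. A round of positive level has the *vote*

$$\zeta=\operatorname{sign}(\xi_{3J+1}+\dots+\xi_{4J}),$$

with ties resolved as $+$.

We process a round with registers in $[0,1]$. Pushing a letter $\ell$ is the map $\iota_\ell$. Popping and testing the first letter are affine on each of five disjoint intervals, so they extend to PL maps into $[0,1]$. Conditional assignment uses

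$$\operatorname{sel}(f;v,v')=(v+f-1)_++(v'-f)_+.$$

This lies in $[0,1]$. It equals $v$ when $f=1$ and $v'$ when $f=0$, whatever the other argument is. Unary counters are stacks, and a finite control is a set of flags. Thus any program with boundedly many such instructions per step is a PL map of a cube.

Our program has a *controller*, which sees only the actions. It finds $J$, times the phases below, and computes $\zeta$, using unary counters.

The controller also tests the key. It runs a copy of (2) from $(0,1)$ and sums the overshoots of steps $1,\dots,4J$, capping the sum at $1$. In each of the next $J$ steps it multiplies this sum by $24$, again capping at $1$. By Lemma B.1(b), the result is exactly $0$ if the key matched and exactly $1$ otherwise.

The remaining registers are three copies $x,x',x''$ of a starting value $y\in[0,1]$, a counter $q$, a record of one sign, and two flags $z_\pm$. The counter and flags start at zero, and the record starts empty.

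| Steps | Work in each step |
|---|---|
| $1,\dots,J$ | Increment $q$. |
| $J+1,\dots,2J$ | Repeat $C$ times: if $q>0$, pop a letter from $x'$ and subtract its height from $q$. Also pop $C+1$ letters from $x''$, recording the last sign seen. At the end of step $2J$, raise the flag of the recorded sign, if any. |
| $2J+1,\dots,3J$ | Repeat $C+1$ times: if $q>0$, decrement $q$ and push $D$ on $x'$. |
| $3J+1,\dots,4J$ | The controller collects the vote. |
| $4J+1,\dots,5J$ | Push $U$ on $x'$, after first pushing $\zeta$ in step $4J+1$. At the end of step $5J$, copy $x'$ to $x$ if the key matched. |

After step $5J$ the program is inactive. Write $F_{\xi,\omega}:[0,1]^m\to[0,1]^m$ for one step and $z_0(y)$ for the initial configuration.

The controller is exact for every $y\in[0,1]$, including numbers that encode no tape. A round of level $0$ leaves $x=y$. A round of level $J\ge1$ has two properties.

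- **(M1)** The final $x$ begins with $U^J\zeta$. The last pushes and the copy depend only on controller flags.
- **(M2)** If $y$ begins with a word $P$ that reaches height $J$ or has length at least $CJ$, the final $x$ begins with $R_{J,\zeta}(P)$. The program pops exactly the $N$ letters in (1), leaving $q=J-e\le(C+1)J$.

### B.4 The cell

The state is $h=(\rho,u,p,g,b)$ in the polytope

$$\mathcal P=\{0\le u_i\le\rho\le1,\quad p\in[0,1]^3,\quad |b|\le g\le1\}.$$

The vector $u$ holds the registers multiplied by $\rho$. Its entries for $x$ and $z_\pm$ are $u_x$ and $u_\pm$. An action with $r=0$ applies (2) and

$$\rho'=\frac\rho9,\qquad u'=\frac\rho9F_{\xi,\omega}(u/\rho),\qquad b'=\operatorname{clip}_{[-g',g']}\bigl(729(b+u_+-u_-)\bigr),$$

with $u'=0$ if $\rho=0$. A reset applies the affine map

$$h'=\bigl(\tfrac19,\ \tfrac19z_0(u_x),\ 0,\ 1,\ 0\bigr).$$

The state $h^\sigma$ has this same form, with $y$ the code of $(U\sigma)^\infty$ and the program already inactive. We accordingly assign level $0$ to the first round.

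After $n$ steps of a round, $\rho=9^{-n-1}$, and multiplication by this number prepends $n+1$ blanks. A round of length $n$ therefore acts on its starting tape by

$$Y\longmapsto\begin{cases}\square^{\,n+1}Y&\text{at level }0,\\ \square^{\,n+1}R_{J,\zeta}(Y)&\text{at level }J\ge1.\end{cases}\tag{3}$$

The coordinate $b$ is zero through step $2J$. At that point $u_+-u_-=9^{-2J-1}\operatorname{read}_J(Y)$. Since $729^J9^{-2J-1}\ge1$ and $g$ is nonincreasing within a round,

$$b=g_n\operatorname{read}_J(Y)\qquad\text{after every step }n\ge3J.\tag{4}$$

## Appendix C. Deferred proofs

### C.1 Proof of Proposition 3.1

By Hoeffding's lemma, two softmax laws whose logits differ by at most $\Delta$ have relative entropy at most $\Delta^2/2$. The chain rule then gives a finite relative entropy $K$ between the laws of the infinite action sequence under the two cues. The Bretagnolle–Huber inequality, $1-\mathrm{TV}\ge e^{-K}/2$, provides a coupling in which all actions agree with probability at least $e^{-K}/2$.

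On that event the states at time $T$ are within $\delta_T$. For large $T$, they cannot lie in $E_+$ and $E_-$ respectively. Thus $2\varepsilon\ge e^{-K}/2$, which excludes retention. $\blacksquare$

### C.2 Proof of Theorem 3.2(i) and (ii)

If $F$ is affine on a polytope, then $\rho F(u/\rho)$ is linear on the cone over it. Hence every update is PL on $\mathcal P$, with coefficients in $\mathbb Q(\sqrt2,\sqrt3)$. A PL function on a convex polytope is a maximum of minima of its affine pieces (Ovchinnikov, 2002), and is therefore a ReLU network. To extend the cell to $\mathbb R^d$, first clip $\rho,p,g$ and then $u,b$ into $\mathcal P$. This proves (i).

**Lemma C.1 (Every input erases the tape).** *For every $M$ there is $W$ with the following property. Apply the same rounds, with at least $W$ actions in total, to any two starting values $y,y'\in[0,1]$. Then the results begin with a common word of length $M$.*

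*Proof.* Split each round into *operations*: its refresh, if any, followed by $n+1$ pushes of a blank. Give these pushes level $0$. There are at least as many operations as actions.

Say that two numbers *share* a word if both begin with it. Properties (M1) and (M2) give three facts for $j\ge1$.

1. After an operation of level $j$, the numbers share $U^j\zeta$.
2. Suppose they share a word that reaches height $j$ and has $s$ letters after $\tau_j$. An operation of lower level preserves this property. One of level $j$ gives it with at least $s+1$ letters.
3. If they share $L+Cj$ letters, an operation of level $j$ leaves a shared word with at least $L$ letters after $\tau_j$.

If some operation has level at least $M$, facts 1 and 2 show that the numbers share a word reaching height $M$ from then on. Such a word has length at least $M$.

For the remaining case, define

$$W_0(L)=L,\qquad W_j(L)=L\bigl(W_{j-1}(L+Cj)+1\bigr).$$

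We claim that any $W_j(L)$ or more operations of level at most $j$ leave $L$ shared letters. This is clear for $j=0$.

Let $j\ge1$. If at least $L$ operations have level $j$, facts 1 and 2 prove the claim. Otherwise these operations cut the sequence into at most $L$ stretches, one of which has at least $W_{j-1}(L+Cj)$ operations. By induction, the numbers share $L+Cj$ letters at its end. If it is the final stretch, we are done. If not, fact 3 applies to the next operation and fact 2 to all later ones.

Take $W=W_M(M)$. $\blacksquare$

To prove (ii), define $\delta_n^\circ$ like $\delta_n$, using only words without resets. After such a word, $\rho$ and $u$ are at most $9^{-n}$, and $|b|\le g$. Lemma B.1(a) gives $\delta_n^\circ\to0$.

Let $\Lambda\ge1$ be a Lipschitz constant for the cell, and fix $\varepsilon>0$. Choose $n_0$ with $\delta_{n_0}^\circ\le\varepsilon$, then $M$ with $\Lambda^{n_0}9^{-M}\le\varepsilon$, then $W$ from Lemma C.1. A long word of length $n$ falls into one of three cases.

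- Its last $n_0$ actions contain no reset. The final distance is at most $\varepsilon$.
- They contain a reset, and the first and last resets of the word are at least $W$ actions apart. After the first reset the two states differ only through $y$. After the last they are within $9^{-M}$, so the final distance is at most $\varepsilon$.
- Otherwise, the first $n-W-n_0$ actions contain no reset. The final distance is at most $\Lambda^{W+n_0}\delta^\circ_{n-W-n_0}$.

The last bound tends to zero, which proves (ii). $\blacksquare$

### C.3 Proof of Theorem 3.2(iii)

**The law of the rounds.** The bits $r$ and $\omega$ are fair and independent of the past. So is $\xi$ up to step $J$, because $b=0$ there. We may therefore draw all reset bits, key bits and indices $J$ first, and the remaining values of $\xi$ afterwards. After the first round, the pairs (length, level) are i.i.d. The length equals $n$ with probability $2^{-n-1}$, and

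$$\mathbb P(\text{level}=J)=2^{-J}\,2^{-5J}\,8^{-4J}=\kappa^J\quad(J\ge1),\qquad\kappa=2^{-18}.$$

For $t\ge1$, let $Y_t$ be the tape that would result if action $t$ were a reset. It depends only on earlier actions, and its code is the coordinate $u_x$ of $h_{t-1}$.

When studying $Y_t$, we place a reset at $t$ and extend the random draws to nonpositive times. Read backward from $t$, the resulting *extended rounds* have i.i.d. lengths and levels. They agree with the real rounds until the first real round is reached. That round is replaced by a fictitious one at least as long.

**Lemma C.2 (Sampled inputs keep the tape short).** *For a suitable integer $C$,*

$$\mathbb P_\sigma\bigl(\tau_j(Y_t)>Cj\bigr)\le2^{-j}\qquad\text{for all }j,t\ge1.$$

*Proof.* Every tape in the process has nonnegative, unbounded prefix heights. For $0\le i<j$, put $X_{i,j}=\tau_j-\tau_i-(j-i)$. By (1), a refresh of level $l\ge1$ leaves $X_{i,j}$ unchanged if $l<i$, and sets it to zero if $l\ge j$. If $i\le l<j$, its new value is

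$$X_{0,j}-N+2l+1-e\ \le\ 1+\max\{X_{l,j},\ X_{0,j}-(C-2)l\}.\tag{5}$$

Indeed, either $N=\tau_l$ and $e=l$, or $N=Cl$ and $e\ge0$. The blanks in (3) add $n+1$ when $i=0$ and nothing otherwise.

We prove by induction on $t$ that, for some $\theta\in(1,2)$,

$$\mathbb E\,\theta^{X_{i,j}(Y_t)}\le2^{j-i}\qquad\text{for all }0\le i<j.\tag{6}$$

Assume $2\theta^{2-C}\le1/2$, and set $\gamma=2\theta^{3-C}$. Condition on the length $n$ and level $l$ of the last extended round. We claim that

$$2^{i-j}\,\mathbb E\bigl[\theta^{X_{i,j}(Y_t)}\mid n,l\bigr]\le\theta^{(n+1)\mathbf 1_{i=0}}\,w_l,\qquad w_l=\begin{cases}1&l<i,\\ \theta+\gamma&l=i,\\ \theta/2+\gamma&l>i.\end{cases}\tag{7}$$

Suppose first that this round is real and is not the first round. Its starting tape $Y_{t-n-1}$ is independent of the conditioning and satisfies (6). The cases $l=0$, $l<i$ and $l\ge j$ are immediate. For $\max(i,1)\le l<j$, inequality (5) bounds the normalized expectation, before the blanks are added, by

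$$\theta\,2^{i-l}+\theta\,2^i\theta^{-(C-2)l}\le\theta\,2^{i-l}+\gamma\le w_l.$$

Otherwise $Y_t=\square^t(U\sigma)^\infty$, with $t\le n+1$. Before the blanks are added, $X_{i,j}\le j-i$, so the normalized value is at most $\theta/2\le w_l$. This proves (7), including the base case $t=1$.

Now average (7). For $i\ge1$ we have $\mathbb P(l>i\mid l\ge i)=\kappa$, so it suffices that

$$(1-\kappa/2)\theta+\gamma\le1.$$

For $i=0$ it suffices that $\mathbb E[\theta^{n+1}w_l]\le1$. Both inequalities are strict at $(\theta,\gamma)=(1,0)$. Both left sides are continuous there, because $n$ is geometric. Choose $\theta>1$ close to $1$, and then $C$ large. This proves (6).

Finally, Markov's inequality gives $\mathbb P_\sigma(\tau_j>Cj)\le(2\theta^{1-C})^j\le2^{-j}$. $\blacksquare$

**Readable tapes.** Call $Y$ *$j$-readable* if $\tau_j\le Cj$ and the first $j$ letters of $\operatorname{tail}_j(Y)$ include a sign. In that case $\operatorname{read}_j(Y)$ is one of the signs of $\operatorname{tail}_j(Y)$.

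If the last round of level at least $j$ has level $l$, then $\operatorname{tail}_j(Y_t)$ begins with $U^{l-j}\zeta$. If there is no such round, it begins with $\sigma$. The second readability condition can therefore fail only if $l\ge2j$, which has probability at most $\kappa^j$. Hence

$$\mathbb P_\sigma(Y_t\text{ is not }j\text{-readable})\le2^{-j}+\kappa^j\le2^{1-j}.\tag{8}$$

**Faulty rounds.** A round of level $J\ge1$ with starting tape $Y$ is *faulty* if $Y$ is not $J$-readable or $\zeta\ne\operatorname{read}_J(Y)$.

Condition on the round's time interval and level, and on the lengths and levels of all later rounds. Its starting tape still satisfies (8). Given also a $J$-readable $Y$, equation (4) shows that the $J$ voting actions are independent. Their means are $\tanh(\beta g_n)\operatorname{read}_J(Y)$ for $3J\le n<4J$. Lemma B.1(b) and Hoeffding's inequality bound the conditional probability of a fault by

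$$f_J=2^{1-J}+\exp\Bigl(-\tfrac J2\tanh^2\bigl(\beta c(4J)^{-1/3}\bigr)\Bigr).$$

The exponent has order $-J^{1/3}$, so $\sum_Jf_J<\infty$ for every $\beta>0$.

**Only visible faults matter.** A round is *visible at $t$* if no later round up to $t$ has a higher level. We claim that if no visible round of level at least $j\ge1$ is faulty, then every sign of $\operatorname{tail}_j(Y_t)$ equals $\sigma$.

We use induction on the number of rounds, for all $j$ at once. If no round has level at least $j$, the tail is that of the initial tape. Otherwise take the last such round, with level $J$ and starting tape $Y$. It is visible, and hence not faulty.

Every round of level at least $J$ that was visible at its start is still visible at $t$. By induction, all signs of $\operatorname{tail}_J(Y)$ equal $\sigma$. Thus $\zeta=\operatorname{read}_J(Y)=\sigma$, and

$$\operatorname{tail}_j(Y_t)=U^{J-j}\,\sigma\,\operatorname{tail}_J(Y).$$

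This proves the claim.

**Conclusion.** Read the extended rounds backward. The expected number of rounds of level $J$ before the first of higher level is $(1-\kappa)/\kappa$. The expected number of visible faulty rounds of level $J$ is therefore at most $f_J/\kappa$. Together with (8), this gives

$$\sup_{t\ge1}\ \mathbb P_\sigma\bigl(\operatorname{read}_j(Y_t)\ne\sigma\bigr)\le2^{1-j}+\kappa^{-1}\sum_{J\ge j}f_J.$$

Choose $j$ so that the right side is at most $\varepsilon$. Let $E_\sigma$ be the set of states whose coordinate $u_x$ begins with a word of length $(C+1)j$ whose last sign is $\sigma$. These sets are closed and at distance at least $9^{-(C+1)j}$. Since $u_x$ at time $T$ encodes $Y_{T+1}$, they satisfy Definition 2.2. $\blacksquare$

### C.4 Proof of Corollary 3.3

(a) By fading, $\Psi=\Phi_w$ has a unique fixed point $h^*$, which attracts uniformly. Since $\Psi$ is PL, the map $v\mapsto\Psi(h^*+v)-h^*$ is positively homogeneous on a ball around zero. By continuity and uniform attraction, orbits from some smaller ball, of radius $s$, stay in that ball. Some iterate $\Psi^k$ maps the smaller ball into the ball of radius $s/2$. Homogeneity then gives $\|\Psi^k(h)-h^*\|\le\|h-h^*\|/2$ whenever $\|h-h^*\|\le s$.

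(b) At $\beta=0$, two stationary copies can use the same actions. Their distance at time $n$ is at most $\delta_n$, so their laws agree.

(c) The memory is a Feller chain on the compact set $\mathcal P$. Let $\mu_\sigma$ be a weak limit point of its time-averaged laws from $h^\sigma$. This law is stationary. For each $\varepsilon$, it gives mass at least $1-\varepsilon$ to the corresponding closed set $E_\sigma$. Hence $\mu_+$ and $\mu_-$ are mutually singular.

Every stationary law is carried by the sets $\Phi_w(\mathcal P)$ with $|w|=n$, and gives each of them positive mass. These sets have diameter at most $\delta_n\to0$, so all stationary laws have the same support. $\blacksquare$

### C.5 Proof of Corollary 3.4

Given a Turing machine, let the controller simulate it on empty input during steps $1,\dots,J$, using two more stacks. If it halts in that time, keep $z_\pm=0$ for the round. The new cell is computable from the machine, and the proofs of (i) and (ii) are unchanged.

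If the machine never halts, the tape process is unchanged and the cue is retained.

Suppose it halts at step $J_0$. Within a round, $b$ then depends only on that round's actions and the first $M=(C+1)J_0$ letters of its starting tape. With positive probability, the agents started from $h^+$ and $h^-$ both perform a reset followed by the same round of level $M$.

By facts 1 and 2 in Lemma C.1, their tapes then share a word of height $M$ for as long as their actions agree. Their policies therefore coincide, and they can be coupled to act identically forever. As in Section C.1, fading now excludes retention. Deciding retention would thus decide the halting problem. $\blacksquare$
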